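\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\cp}{\partial^{\circ}}
\newcommand{\gl}{\gamma_{\mathrm{lin}}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Margin Maximization in Two-layer Nets on Symmetric Data:\\ An Elementary Proof}
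\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on a homogeneous network is biased towards large margin, but the
margin it reaches need not be the largest possible. \citet{llwa} proved that it
is the largest possible for two-layer Leaky ReLU nets of any width $m\ge2$,
trained from small random initialization on linearly separable and symmetric
data: with probability $1-2^{-(m-1)}$, the normalized network converges to the
max-margin linear classifier. Their proof relies on o-minimal geometry and
nonsmooth Kurdyka--{\L}ojasiewicz inequalities. We give a short proof of the same
theorem, under the same hypotheses and including directional convergence of the
parameters. It uses only calculus and textbook facts on differential inclusions.
The main observation is that two neurons which separate the data with opposite
orientations must, on average, grow as fast as a network of optimal margin.
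\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, so its
predictions depend on which solution the optimizer selects. For linear logistic
regression on separable data, gradient descent selects the max-margin classifier
\citep{soudry}. For homogeneous networks, once the loss is small, gradient flow
converges in direction to a Karush--Kuhn--Tucker (KKT) point of margin
maximization \citep{lyuli,jitelgarsky}. Such a point can be suboptimal
\citep{vardi}, and the general guarantees of global optimality require infinite
or exponential width \citep{chizatbach,jitelgarsky}.

\citet{llwa} obtained a guarantee for every width $m\ge2$ by restricting the
data. Their main theorem concerns two-layer Leaky ReLU nets and linearly
separable datasets that are closed under $x\mapsto-x$. Its proof first constructs
a limiting two-neuron trajectory that leaves the origin. It then applies the
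general KKT theorem to this trajectory, lists its possible limits, and excludes
the suboptimal ones by a case analysis of angles. Finally it returns to width $m$
through a local stability theorem, which rests on two nonsmooth
Kurdyka--{\L}ojasiewicz (KL) inequalities and on the finiteness of asymptotic
Clarke critical values.

\subsection{Our Contribution}

We give \textbf{an elementary proof of the main theorem of \citet{llwa} at full
strength} (Theorem~\ref{thm:main}). We invoke no lemma of that paper and no
convergence theorem for homogeneous networks. The only outside input is the
textbook material collected in Fact~\ref{fact}.

The proof is organized around \textbf{one inequality for a pair of neurons}. Each
weight vector moves by $\dot w_k=a_kg_k$, where $g_k$ is a positive combination
of the signed inputs. If two neurons have opposite activation patterns, the
nonlinearity cancels in $g_j+g_k$, and this sum is bounded below in terms of the
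optimal margin. This bound, \eqref{eq:pair}, does three jobs. It identifies the
limiting margin of the two-neuron flow. It shows that at any width a nearly
optimal margin must become optimal, which replaces the theorem on critical
values. It also makes a product of two linear functions almost monotone, which
replaces the KL inequalities.

Two further steps become short. A conservation law replaces the construction of
the limiting trajectory, and a comparison of two exponential rates replaces the
case analysis of angles.

\section{Related Works}

\paragraph{Learning on Linearly Separable Data.}
The closest work is \citet{llwa}, whose proof is the only earlier one we know.
Theorems~\ref{thm:linear} and~\ref{thm:main} are theirs, and Lemma~\ref{lem:two}
is a form of their Theorem~5.5. We keep their three phases, their linearization
at the origin and their embedding of two neurons into $m$. Our inequality
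\eqref{eq:cross} and its use adapt their Lemmas~F.1 and~F.2. Linear decision
boundaries have also been obtained by assuming that neurons eventually agree on
the data \citep{sarussi}, or that the inputs are nearly orthogonal \citep{frei}.
Tracking the correlation of the weights with a linear separator is the perceptron
argument, which \citet{brutzkus} applied to Leaky ReLU nets.

\paragraph{Margin Maximization.}
The smoothed margin, its monotonicity and the extraction of a stationary
subsequence are due to \citet{lyuli}. Estimates like Item~3 of
Lemma~\ref{lem:flow} appear in \citet{jitelgarsky}. Viewing training as ascent on
a smoothed margin, and deducing optimality from the growth rates of well-placed
neurons, are ideas found in \citet{chizatbach} and \citet{jitelgarsky}. There the
neurons must cover all directions, whereas here two suffice. We prove all that we
use from these works.

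\paragraph{Small Initialization.}
The early alignment of neurons was described by \citet{maennel} and analyzed
further by \citet{min} and \citet{kumar}. \citet{tsoy} carry the approach of
\citet{llwa} beyond linearly separable data, and quote its stability theorem for
the infinite-time limit. The conservation law that we use is the balancedness
identity of \citet{arora} and \citet{du}, applied to neurons with a common
activation pattern.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, and
$\htheta=\theta/\norm\theta$. A \emph{trajectory} of a differential inclusion is
a locally absolutely continuous curve on $[0,\infty)$ that satisfies it for
a.e.~$t$. We need the following properties of Clarke's subdifferential $\cp$.

\begin{fact}[{\citealp[Chapters 2 and 4]{clarke}}]\label{fact}
Let $F:\R^D\to\R$ be locally Lipschitz.
\begin{enumerate}
\item If $F$ is differentiable on a set $\Omega$ of full measure, then
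$\cp F(\theta)$ is the convex hull of the limits of $\nabla F$ along sequences in
$\Omega$ tending to $\theta$.
\item Suppose that the elements of $\cp F(\theta)$ have norm $O(1+\norm\theta)$.
Then $\dot\theta\in\cp F(\theta)$ has a trajectory from every point. Any sequence
of trajectories with convergent starting points has a subsequence converging
locally uniformly to a trajectory.
\end{enumerate}
\end{fact}

\subsection{Two-Layer Leaky ReLU Networks on Symmetric Data}

Fix $\alpha\in(0,1)$ and put $\alpha_\pm=(1\pm\alpha)/2$. The network of width
$m\ge2$ has parameter $\theta=(w_1,\dots,w_m,a_1,\dots,a_m)$, with $w_k\in\R^d$
and $a_k\in\R$, and output
\[
f_\theta(x)=\sum_{k\in[m]}a_k\phi(\ip{w_k}{x}),\qquad
\phi(z)=\max\{z,\alpha z\}=\alpha_+z+\alpha_-\abs z .
\]
The training points $(x_i,y_i)$, $i\in[n]$, have $\norm{x_i}\le1$, and the next
assumption is always in force.

\begin{assumption}[Linearly Separable and Symmetric]\label{ass:data}
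We have $n=2N$. For $i\in[N]$ and $i':=i+N$, we have $y_i=1$ and
$(x_{i'},y_{i'})=(-x_i,-1)$. Some $w$ satisfies $\ip{w}{x_i}>0$ for all
$i\in[N]$.
\end{assumption}

Let $w^*$ be the unique unit vector maximizing $\min_{i\in[N]}\ip{w}{x_i}$, let
$\gl>0$ be the maximum, and put $\gamma^*=\alpha_+\gl/2$. The output margins are
$q_i=y_if_\theta(x_i)$, and the normalized margin is
$\gamma(\theta)=\min_iq_i/\norm\theta^2$. A unit vector maximizing $\gamma$ is a
\emph{global-max-margin direction}. Splitting $f_\theta$ into its odd and even
parts gives, for $i\in[N]$,
\begin{equation}\label{eq:split}
q_i=\alpha_+\ip{v}{x_i}+e_i,\qquad q_{i'}=\alpha_+\ip{v}{x_i}-e_i,
\end{equation}
where $v=\sum_ka_kw_k$ and $e_i=\alpha_-\sum_ka_k\abs{\ip{w_k}{x_i}}$.

\subsection{Gradient Flow and the Smoothed Margin}

With $\ell(q)=\ln(1+e^{-q})$ and $\Loss=\frac1n\sum_i\ell(q_i)$, gradient flow is
the inclusion $\dot\theta\in-\cp\Loss(\theta)$. Define the smoothed margin, its
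normalized version and the weights of the data points by
\[
S=\ell^{-1}(n\Loss),\qquad \tg=\frac{S}{\norm\theta^2},\qquad
\lambda_i=\frac{\partial S}{\partial q_i}=\frac{\ell'(q_i)}{\ell'(S)}
=\frac{1+e^S}{1+e^{q_i}}.
\]
Since $\ell(S)\ge\ell(q_i)$, we have $S\le q_i$ for all $i$, and so
$\tg\le\gamma$. The following lemma is a direct computation
(Appendix~\ref{app:prelim}).

\begin{lemma}\label{lem:flow}
The smoothed margin has the following properties.
\begin{enumerate}
\item The elements of $\cp S(\theta)$ have norm at most $n\norm\theta$.
Increasing changes of time, from $[0,\infty)$ onto itself, put the trajectories
of gradient flow in bijection with those of $\dot\theta\in\cp S(\theta)$.
\item Along a trajectory of $\dot\theta\in\cp S(\theta)$, for a.e.~$t$ we have
$\dot S=\norm{\dot\theta}^2$ and
\begin{equation}\label{eq:flow}
\dot w_k=a_kg_k,\quad \dot a_k=\ip{g_k}{w_k},\quad
g_k=\sum_{i\in[N]}\bigl[(\alpha_++\alpha_-s_{ki})\lambda_i
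+(\alpha_+-\alpha_-s_{ki})\lambda_{i'}\bigr]x_i ,
\end{equation}
where $s_{ki}\in[-1,1]$ equals $\sgn\ip{w_k}{x_i}$ whenever $\ip{w_k}{x_i}\ne0$.
\item We have $\sum_{i\in[n]}\lambda_i\ge1$. If $S\ge0$, then
$S\le\sum_{i\in[n]}\lambda_iq_i\le S+n$.
\end{enumerate}
\end{lemma}

The change of time affects neither uniqueness of trajectories nor their limiting
directions. \emph{From now on, all trajectories are those of
$\dot\theta\in\cp S(\theta)$.} Since $\alpha_+\pm\alpha_-s_{ki}\ge\alpha$,
\begin{equation}\label{eq:single}
\ip{g_k}{w^*}\ge\alpha\gl .
\end{equation}
Differentiating with \eqref{eq:flow} also gives
\begin{equation}\label{eq:conserved}
\frac{\dd}{\dd t}\bigl(a_ja_k-\ip{w_j}{w_k}\bigr)=\ip{g_j-g_k}{a_kw_j-a_jw_k}.
\end{equation}
In particular $a_k^2-\norm{w_k}^2$ is constant.

\section{Training on Linearly Separable and Symmetric Data}

\subsection{Global-Max-Margin Directions}

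The maximizers of the margin were determined in \citet[Theorem~4.2]{llwa}.
Appendix~\ref{app:linear} derives them from \eqref{eq:split}.

\begin{theorem}\label{thm:linear}
The maximum of $\gamma$ is $\gamma^*$. A unit vector $\theta$ attains it if and
only if $w_k=a_kw^*$ for all $k$ and
$\sum_{a_k>0}a_k^2=\sum_{a_k<0}a_k^2=\frac14$. In that case
$f_\theta(x)=\frac{1+\alpha}{4}\ip{w^*}{x}$ for all $x\in\R^d$.
\end{theorem}

\subsection{Convergence from Small Initialization}

Draw $\bar\theta_0$ with independent entries $\bar w_k\sim\mathcal N(0,I)$ and
$\bar a_k\sim\mathcal N(0,c_{\mathrm{ainit}}^2)$, where $c_{\mathrm{ainit}}$ is a
constant. The main result is Theorem~4.3, together with Corollary~4.4, of
\citet{llwa}.

\begin{theorem}\label{thm:main}
Let $m\ge2$, and suppose that Assumption~\ref{ass:data} and the regularity
Assumptions~\ref{ass:mu} and~\ref{ass:branch} below hold. With probability at
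least $1-2^{-(m-1)}$ over $\bar\theta_0$, there is $\sigma_{\max}>0$ with the
following property. For every $\sigma\in(0,\sigma_{\max})$ and every trajectory
from $\sigma\bar\theta_0$, the direction $\htheta(t)$ converges to a
global-max-margin direction, and
\[
\lim_{t\to\infty}f_{\htheta(t)}(x)=\frac{1+\alpha}{4}\ip{w^*}{x}
\qquad\text{for all }x\in\R^d .
\]
\end{theorem}

\subsection{Additional Notations and Assumptions}

Put $\mu=\frac1n\sum_iy_ix_i$. Then $\ip{\mu}{w^*}\ge\gl>0$, and we set
$\bmu=\mu/\norm\mu$. A point is \emph{non-branching} if only one trajectory
starts there. We call $\theta$ \emph{clustered} if $[m]$ splits into nonempty
sets $K_+,K_-$ and there are unit vectors $u_+,u_-$ with
\[
\pm a_k>0\quad\text{and}\quad w_k=a_ku_\pm\qquad\text{for all }k\in K_\pm .
\]
The next two conditions are Assumptions~4.5 and~4.6 of \citet{llwa} in this
notation.

\begin{assumption}\label{ass:mu}
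No input $x_i$ is orthogonal to $\mu$.
\end{assumption}

\begin{assumption}\label{ass:branch}
There are $r,\epsilon>0$ such that every clustered point with
$\max_k\abs{a_k}<r$ and $\norm{u_\pm-\bmu}\le\epsilon$ is non-branching.
\end{assumption}

\section{Proof Sketch}

We now state the steps of the proof and explain the idea behind each. The
appendices contain the complete proofs.

\subsection{Separating Pairs}

\begin{definition}[Separating Pair]
Neurons $j,k$ form a \emph{separating pair} of $\theta$ if
$\ip{w_j}{x_i}>0>\ip{w_k}{x_i}$ for all $i\in[N]$.
\end{definition}

This condition is open and invariant under positive scaling. For a separating
pair we have $s_{ji}=1$ and $s_{ki}=-1$, so the terms with $\alpha_-$ cancel in
$g_j+g_k$. This gives the key inequality
\begin{equation}\label{eq:pair}
\ip{g_j+g_k}{w^*}=2\alpha_+\sum_{i\in[N]}(\lambda_i+\lambda_{i'})\ip{x_i}{w^*}
\ \ge\ 4\gamma^* .
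\end{equation}
We compare it with the growth rate $\rho:=\frac{\dd}{\dd t}\ln\norm\theta$ of the
whole network, which is about twice the normalized margin.

\begin{lemma}\label{lem:limit}
Consider a trajectory with $S(\theta(t_0))>0$.
\begin{enumerate}
\item On $[t_0,\infty)$, $\tg$ is non-decreasing with a limit
$\gamma_\infty\in(0,\gamma^*]$, the norm $\norm\theta$ grows at least
exponentially, and $\rho\le2\gamma_\infty+2n/\norm\theta^2$. Every limit point of
$\htheta(t)$ has normalized margin at least $\gamma_\infty$.
\item There are times $t_p\to\infty$, at which \eqref{eq:flow} holds, such that
$\htheta(t_p)\to\theta^\infty$, $g_k(t_p)\to g_k^\infty$ and
\[
a_k^\infty g_k^\infty=2\gamma_\infty w_k^\infty,\qquad
\abs{a_k^\infty}=\norm{w_k^\infty}\qquad\text{for all }k .
\]
In particular, $\norm{g_k^\infty}=2\gamma_\infty$ for every nonzero neuron of
$\theta^\infty$.
\item If $\theta^\infty$ has a separating pair, then $\gamma_\infty=\gamma^*$.
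\end{enumerate}
\end{lemma}

\subsection{Phase I: Clustering Near Zero}

Near the origin the flow is almost linear, and each neuron turns towards
$\pm(\bmu,1)$ according to the sign of
$c_k:=\frac12(\bar a_k+\ip{\bar w_k}{\bmu})$. After a time independent of
$\sigma$, neurons with the same sign have the same $g_k$. By
\eqref{eq:conserved}, the quantities $a_ja_k-\ip{w_j}{w_k}$ within each group
then stay at size $O(\sigma^2)$ while $\theta$ grows to constant size. They
vanish as $\sigma\to0$, which makes the neurons in each group exactly parallel.

\begin{lemma}\label{lem:cluster}
Suppose that Assumptions~\ref{ass:mu} and~\ref{ass:branch} hold, and that the
$c_k$ are nonzero and not all of one sign. Let $\theta_p$ be trajectories from
$\sigma_p\bar\theta_0$, where $\sigma_p\downarrow0$. Along a subsequence, there
are times $T_p$ such that $\theta_p(T_p)$ converges to a non-branching clustered
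point with $\ip{u_\pm}{w^*}>0$.
\end{lemma}

\subsection{Phase II: Two-Neuron Dynamics}

A clustered point is a two-neuron network whose neurons have been split into
parallel copies, so we consider $m=2$. By \eqref{eq:single}, each neuron grows at
rate at least $\alpha\gl$. A network dominated by one neuron grows at rate at
most $\alpha\gl$, so both neurons survive in $\theta^\infty$. The symmetry of the
data then forces them to form a separating pair.

\begin{lemma}\label{lem:two}
From every clustered point with $\ip{u_\pm}{w^*}>0$ there is a trajectory along
which $\tg\to\gamma^*$.
\end{lemma}

\subsection{Phase III: Dynamics above a Margin Threshold}

Every direction of nearly optimal margin has a separating pair, so a nearly
optimal trajectory has $\gamma_\infty=\gamma^*$. It remains to rule out drift
along the set of maximizers. Given one limit point, we measure the correlation of
$\htheta$ with its positive neurons and with its negative neurons. By
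\eqref{eq:pair}, the product of the two correlations is monotone up to an
integrable error, while any drift would lower it.

\begin{theorem}\label{thm:threshold}
There is $\gamma_0\in(0,\gamma^*)$, depending only on the data, $\alpha$ and $m$,
such that every trajectory on which $\tg>\gamma_0$ at some time converges in
direction to a global-max-margin direction.
\end{theorem}

The hypothesis is an open condition at a finite time. It therefore passes from
the trajectory of Lemma~\ref{lem:two} to the trajectories with small $\sigma$,
which gives Theorem~\ref{thm:main} (Appendix~\ref{app:main}).

\section{Conclusions and Future Works}

On linearly separable and symmetric data, both the optimality of the margin and
the convergence of the direction follow by comparing the growth of two neurons
with that of the network. The argument is specific to this setting. It does not
recover the stability theorem of \citet[Theorem~5.6]{llwa} for general
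homogeneous networks, or their results on non-symmetric data.
Assumption~\ref{ass:branch} serves only to keep the clusters together until the
margin passes $\gamma_0$, and we leave open whether it can be removed.

\appendix

\section{Proof for Linear Maximality}\label{app:linear}

\begin{proof}[Proof for Theorem~\ref{thm:linear}]
For $\norm\theta=1$ we have $\norm v\le\sum_k\abs{a_k}\norm{w_k}\le\frac12$. By
\eqref{eq:split},
\begin{equation}\label{eq:margin}
\gamma(\theta)=\min_{i\in[N]}\bigl(\alpha_+\ip{v}{x_i}-\abs{e_i}\bigr)
\le\alpha_+\min_{i\in[N]}\ip{v}{x_i}\le\alpha_+\gl\norm v\le\gamma^* .
\end{equation}
Suppose that equality holds throughout. Then $v=w^*/2$ by uniqueness of $w^*$, so
\[
\sum_k\norm{w_k-a_kw^*}^2=1-2\ip{v}{w^*}=0 .
\]
Hence $w_k=a_kw^*$ and $\sum_ka_k^2=\frac12$. At an index with
$\ip{w^*}{x_i}=\gl$, equality also forces
$0=e_i=\alpha_-\gl\sum_ka_k\abs{a_k}$. These are the stated conditions.
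Conversely, under these conditions the even part of $f_\theta$ vanishes, so
$f_\theta(x)=\frac{\alpha_+}{2}\ip{w^*}{x}$ and $\gamma(\theta)=\gamma^*$. Such
$\theta$ exist because $m\ge2$.
\end{proof}

\section{Proofs for Basic Properties of Gradient Flow}\label{app:prelim}

\begin{proof}[Proof for Lemma~\ref{lem:flow}]
Let $\Omega$ be the full-measure set on which all $\ip{w_k}{x_i}$ are nonzero. On
$\Omega$, the chain rule shows that $\nabla S$ is the velocity in
\eqref{eq:flow}. That expression is continuous in $(\theta,s)$ and affine in $s$.
By Item~1 of Fact~\ref{fact}, every element of $\cp S(\theta)$ therefore has the
same form, with $s$ as stated.

\emph{Item 1.} Since $S\le q_i$, we have $0<\lambda_i\le1$. Thus
$\norm{g_k}\le n$, which gives the norm bound. Next, $-\cp\Loss=h\,\cp S$ with
the continuous factor $h=\abs{\ell'(S)}/n\in(0,1)$. The substitution
$\dd\tau=h\,\dd t$ and its inverse convert solutions of each inclusion into
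solutions of the other. If the new time interval were finite, Gr\"onwall's
inequality would bound the curve. Then $h$ would be bounded away from $0$ along
it and the two clocks would be comparable, a contradiction.

\emph{Item 2.} Only the formula for $\dot S$ remains. An absolutely continuous
function has derivative zero at almost every point of its zero set. Applied to
$z=\ip{w_k}{x_i}$ and to $\abs z$, this gives
$\frac{\dd}{\dd t}\abs z=s_{ki}\dot z$ a.e. Also $\abs z=s_{ki}z$. Hence
\[
\dot S=\sum_{i\in[n]}\lambda_i\dot q_i
=\sum_k\ip{g_k}{\dot a_kw_k+a_k\dot w_k}=\norm{\dot\theta}^2 .
\]

\emph{Item 3.} We have $\abs{\ell'}=1-e^{-\ell}$, and $z\mapsto1-e^{-z}$ is
subadditive on $[0,\infty)$. So $\ell(S)=\sum_i\ell(q_i)$ gives
$\sum_i\lambda_i\ge1$. Now let $S\ge0$. The lower bound follows from $q_i\ge S$.
For the upper bound, $1+e^{-S}=\prod_i(1+e^{-q_i})$ implies
$\sum_ie^{-q_i}\le e^{-S}$. From $\lambda_i\le(1+e^S)e^{-q_i}$ we get both
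$\sum_i\lambda_i\le1+e^{-S}$ and $\lambda_i\le2e^{-(q_i-S)}$. Since
$ze^{-z}\le1/e$ and $n\ge2$,
\[
\sum_i\lambda_iq_i=S\sum_i\lambda_i+\sum_i\lambda_i(q_i-S)
\le S+\frac{1+2n}{e}\le S+n .\qedhere
\]
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:limit}]
\emph{Item 1.} As $S$ is non-decreasing, we have $S>0$, and hence $\theta\ne0$,
on $[t_0,\infty)$. By \eqref{eq:flow},
$\ip{\theta}{\dot\theta}=2\sum_ka_k\ip{g_k}{w_k}=2\sum_i\lambda_iq_i$. Item~3 of
Lemma~\ref{lem:flow} then gives
\begin{equation}\label{eq:rho}
2\tg\le\rho\le2\tg+2n/\norm\theta^2 .
\end{equation}
The decomposition $\dot\theta/\norm\theta=\rho\htheta+\frac{\dd}{\dd t}\htheta$
is orthogonal, so
\begin{equation}\label{eq:mono}
\frac{\dd\tg}{\dd t}=\frac{\norm{\dot\theta}^2}{\norm\theta^2}-2\rho\tg
=\rho(\rho-2\tg)+\Bigl\lVert\frac{\dd\htheta}{\dd t}\Bigr\rVert^2
\ge\Bigl\lVert\frac{\dd\htheta}{\dd t}\Bigr\rVert^2 .
\end{equation}
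Item~1 follows from \eqref{eq:rho}, \eqref{eq:mono} and
$\tg\le\gamma\le\gamma^*$. We also get $\rho\to2\gamma_\infty$.

\emph{Item 2.} By \eqref{eq:mono}, $\frac{\dd}{\dd t}\htheta$ is square
integrable. It therefore tends to zero along some times $t_p\to\infty$ at which
\eqref{eq:flow} holds. Pass to a subsequence on which the bounded vectors
$\htheta$ and $g_k$ converge. The $w_k$-component of $\frac{\dd}{\dd t}\htheta$
is $(a_kg_k-\rho w_k)/\norm\theta$, which gives the first identity. The second
holds because $a_k^2-\norm{w_k}^2$ is constant while $\norm\theta\to\infty$.

\emph{Item 3.} A separating pair $j,k$ of $\theta^\infty$ is also one of
$\theta(t_p)$ for large $p$. By \eqref{eq:pair},
$4\gamma^*\le\norm{g_j^\infty}+\norm{g_k^\infty}=4\gamma_\infty$.
\end{proof}

\section{Proof for Phase I}

\begin{proof}[Proof for Lemma~\ref{lem:cluster}]
\emph{Linearization.} The $\lambda_i$ are smooth functions of $(q_1,\dots,q_n)$
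with a common positive value at $0$, and $\abs{q_i}\le\norm\theta^2$. So
\eqref{eq:flow} gives $g_k=\kappa\bmu+O(\norm\theta^2)$ for a constant
$\kappa>0$. Thus, for a constant $C$,
\[
\norm{\dot\theta-M\theta}\le C\norm\theta^3\qquad\text{when }\norm\theta\le1,
\]
where $M$ acts on each neuron by $(w,a)\mapsto\kappa(a\bmu,\ip{\bmu}{w})$. The
map $M$ is symmetric with top eigenvalue $\kappa$. Hence $e^{t(M-\kappa I)}$ has
norm at most $1$ for $t\ge0$, and $e^{t(M-\kappa I)}\bar\theta_0$ converges to
the projection $\xi$ of $\bar\theta_0$ on the top eigenspace. The $k$-th neuron
of $\xi$ is $c_k(\bmu,1)$.

Let $R=\norm{\bar\theta_0}$. By Assumption~\ref{ass:mu}, there is a closed ball
$B$ of radius $\delta\in(0,R)$ around $\xi$ on which none of $a_k$,
$\ip{w_k}{x_i}$, $\ip{w_k}{w^*}$ vanishes, and on which $w_k/\norm{w_k}$ is
within $\epsilon$ of $\sgn(c_k)\bmu$. Fix $T_0\ge0$ with
$\norm{e^{t(M-\kappa I)}\bar\theta_0-\xi}\le\delta/2$ for all $t\ge T_0$. Fix
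$\eta>0$ with $2R\eta<\min\{1,r\}$ and $4CR^3\eta^2/\kappa\le\delta/2$. None of
these choices depends on $p$.

Put $T_p=\kappa^{-1}\ln(\eta/\sigma_p)$, which exceeds $T_0$ for large $p$, and
put $\psi(t)=\theta_p(t)/(\sigma_pe^{\kappa t})$. If $t\le T_p$ and
$\norm\psi\le2R$ on $[0,t]$, variation of constants gives
\[
\norm{\psi(t)-e^{t(M-\kappa I)}\bar\theta_0}
\le\int_0^tC(2R)^3\sigma_p^2e^{2\kappa\tau}\,\dd\tau
\le\frac{4CR^3\eta^2}{\kappa}\le\frac\delta2 .
\]
This implies $\norm{\psi(t)}<2R$, so by continuity the estimate holds on all of
$[0,T_p]$. Therefore $\psi(t)\in B$ for $t\in[T_0,T_p]$.

\emph{Conservation.} Let $K_\pm=\{k:\pm c_k>0\}$, and let $j,k$ lie in the same
group. On $[T_0,T_p]$ we have $s_{ji}=s_{ki}$ for all $i$, so $g_j=g_k$. By
\eqref{eq:conserved}, $a_ja_k-\ip{w_j}{w_k}$ has the same value at $T_p$ as at
$T_0$, where it is $O(\sigma_p^2)$.

The points $\theta_p(T_p)$ lie in the compact set $\eta B$, so a subsequence has
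a limit there. At this limit, $a_ja_k=\ip{w_j}{w_k}$ within each group. Taking
$j=k$ gives $\abs{a_k}=\norm{w_k}$. For $j\ne k$ we then have equality in the
Cauchy--Schwarz inequality, so the limit is clustered. By the choice of $B$ and
$\eta$, it has $\ip{u_\pm}{w^*}>0$, $\norm{u_\pm-\bmu}\le\epsilon$ and
$\abs{a_k}\le2R\eta<r$. It is non-branching by Assumption~\ref{ass:branch}.
\end{proof}

\section{Proof for Phase II}

\begin{proof}[Proof for Lemma~\ref{lem:two}]
\emph{Reduction to two neurons.} At the given point, put
$A_\pm=\pm(\sum_{k\in K_\pm}a_k^2)^{1/2}$ and $\beta_k=a_k/A_\pm>0$ for
$k\in K_\pm$. For a two-neuron parameter $\vartheta$, let the $k$-th neuron of
$\pi\vartheta$ be $\beta_k$ times the first neuron of $\vartheta$ if $k\in K_+$,
and $\beta_k$ times the second if $k\in K_-$. Then $\pi$ is a linear isometry and
$f_{\pi\vartheta}=f_\vartheta$, so $\pi$ preserves $\tg$ and the $\lambda_i$.
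Where no preactivation vanishes, \eqref{eq:flow} gives
$\nabla S(\pi\vartheta)=\pi\nabla S(\vartheta)$. Item~1 of Fact~\ref{fact} then
gives $\pi\,\cp S(\vartheta)\subseteq\cp S(\pi\vartheta)$ everywhere, so $\pi$
maps trajectories to trajectories.

The given point is the image of the clustered point $(A_+u_+,A_-u_-,A_+,A_-)$. We
may therefore assume that $m=2$ and $a_1>0>a_2$ initially. Take any trajectory
from this point; one exists by Fact~\ref{fact}.

\emph{Both neurons grow.} By \eqref{eq:conserved}, $\abs{a_k}=\norm{w_k}$ at all
times. Put $h_1=\ip{w_1}{w^*}$ and $h_2=-\ip{w_2}{w^*}$, so that $h_k(0)>0$ and
$h_k\le\abs{a_k}$. While $h_k$ stays positive, $a_k$ keeps its sign, and
\eqref{eq:single} gives $\dot h_k=\abs{a_k}\ip{g_k}{w^*}\ge\alpha\gl h_k$. So
$h_k$ stays positive forever, and
\begin{equation}\label{eq:growth}
\abs{a_k(t)}\ge h_k(0)\,e^{\alpha\gl t},\qquad k=1,2 .
\end{equation}
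In particular $\dot S\ge a_1^2\norm{g_1}^2\ge(\alpha\gl h_1(0))^2$. Thus $S$
becomes positive and Lemma~\ref{lem:limit} applies.

\emph{Both neurons survive.} Suppose that one neuron of $\theta^\infty$ is zero.
Then $\abs{e_i}=\alpha_-\abs{\ip{v}{x_i}}$ at $\theta^\infty$, and the formula in
\eqref{eq:margin} gives
\[
\gamma_\infty\le\gamma(\theta^\infty)\le\alpha\min_{i\in[N]}\ip{v}{x_i}
\le\alpha\gl/2 .
\]
Hence $\rho\le\alpha\gl+2n/\norm\theta^2$ for large $t$. The last term is
integrable, so $\norm{\theta(t)}=O(e^{\alpha\gl t})$. By \eqref{eq:growth}, both
ratios $\abs{a_k}/\norm\theta$ are then bounded away from zero, a contradiction.
Thus $a_1^\infty>0>a_2^\infty$.

\emph{They form a separating pair.} For $z_k=\ip{w_k}{x_i}$, the relations
$s_{ki}z_k=\abs{z_k}$ and $z_k=s_{ki}\abs{z_k}$ give
\[
(s_{1i}-s_{2i})(a_1z_1-a_2z_2)=(1-s_{1i}s_{2i})(a_1\abs{z_1}+a_2\abs{z_2}).
\]
Therefore, whenever \eqref{eq:flow} holds,
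\begin{equation}\label{eq:cross}
\ip{g_1-g_2}{a_1w_1-a_2w_2}
=\sum_{i\in[N]}(1-s_{1i}s_{2i})(\lambda_i-\lambda_{i'})\,e_i\le0 ,
\end{equation}
because $q_i-q_{i'}=2e_i$ and the point with the larger margin has the smaller
weight. Divide \eqref{eq:cross} by $\norm\theta^2$ and pass to the limit along
$t_p$. For the rest of the proof we omit the superscript $\infty$ from $a_k$,
$w_k$ and $g_k$. Using $2\gamma_\infty w_k=a_kg_k$ and $\norm{g_1}=\norm{g_2}$,
we obtain
\[
0\ge\ip{g_1-g_2}{a_1^2g_1-a_2^2g_2}=\tfrac12(a_1^2+a_2^2)\norm{g_1-g_2}^2 .
\]
So $g_1=g_2$. Then $w_k=a_ku$ for a common unit vector $u$, and $v=u/2$. Since
$\gamma(\theta^\infty)>0$, \eqref{eq:margin} gives $\ip{u}{x_i}>0$ for all
$i\in[N]$. As $a_1>0>a_2$, the two neurons form a separating pair, and
$\gamma_\infty=\gamma^*$ by Item~3 of Lemma~\ref{lem:limit}.
\end{proof}

\section{Proofs for Phase III}

\subsection{Proof for Theorem~\ref{thm:threshold}}

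\begin{proof}
\emph{The margin becomes optimal.} The unit vectors without a separating pair
form a compact set. By Theorem~\ref{thm:linear} it contains no maximizer of
$\gamma$, so $\gamma\le\gamma_0$ on it for some $\gamma_0\in(0,\gamma^*)$. If
$\tg>\gamma_0$ at some time, then Lemma~\ref{lem:limit} applies and gives
$\gamma(\theta^\infty)>\gamma_0$. So $\theta^\infty$ has a separating pair, and
$\gamma_\infty=\gamma^*$. Hence every limit point of $\htheta(t)$ is a
global-max-margin direction.

\emph{An almost monotone product.} By Theorem~\ref{thm:linear}, the neurons of
$\theta^\infty$ have the form $(b_kw^*,b_k)$. Define the linear functions
\[
P_\pm(\theta)=\sum_{k:\,\pm b_k>0}b_k\ip{w_k}{w^*},\qquad
\text{so that}\quad P_\pm(\theta^\infty)=\tfrac14 .
\]
Take $\delta>0$ so small that $\norm{\htheta-\theta^\infty}\le\delta$ implies
$P_\pm(\htheta)\ge\frac18$, as well as $b_ka_k>0$ and $b_k\ip{w_k}{x_i}>0$ for
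all $i\in[N]$ and all $k$ with $b_k\ne0$.

Consider large times at which $\norm{\htheta-\theta^\infty}\le\delta$ and
\eqref{eq:flow} holds. The constants in $O(\cdot)$ below do not depend on $t$.
The neurons with $\pm b_k>0$ share one vector $g_k=g_\pm$, and \eqref{eq:pair}
gives $\ip{g_++g_-}{w^*}\ge4\gamma^*$. As $a_k^2-\norm{w_k}^2$ is constant,
$\abs{a_k}\ge\norm{w_k}-O(1)$, and so $b_ka_k\ge b_k\ip{w_k}{w^*}-O(1)$. Since
$0<\ip{g_\pm}{w^*}\le n$,
\[
\frac{\dd}{\dd t}P_\pm(\theta)=\ip{g_\pm}{w^*}\sum_{k:\,\pm b_k>0}b_ka_k
\ge\ip{g_\pm}{w^*}P_\pm(\theta)-O(1).
\]
Divide by $P_\pm(\theta)\ge\norm\theta/8$, add the two inequalities, and use
$\rho\le2\gamma^*+2n/\norm\theta^2$. This gives
\begin{equation}\label{eq:product}
\frac{\dd}{\dd t}\ln\bigl(P_+(\htheta)P_-(\htheta)\bigr)
\ge4\gamma^*-2\rho-O(1/\norm\theta)\ge-O(1/\norm\theta).
\end{equation}
The error is integrable because $\norm\theta$ grows exponentially.

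\emph{The direction converges.} Suppose that $\htheta(t)\not\to\theta^\infty$.
After shrinking $\delta$, for each large $p$ there is a first time $t_p'>t_p$
with $\norm{\htheta(t_p')-\theta^\infty}=\delta$. Let $\theta'$ be a limit point
of $\htheta(t_p')$. Integrating \eqref{eq:product} over $[t_p,t_p']$ and letting
$p\to\infty$ gives $P_+(\theta')P_-(\theta')\ge\frac1{16}$. Both factors are
positive, so $P_+(\theta')+P_-(\theta')\ge\frac12$. But $\theta'$ is a
global-max-margin direction, so $w_k'=a_k'w^*$ and
\[
\ip{\theta'}{\theta^\infty}=2\sum_kb_ka_k'
=2\bigl(P_+(\theta')+P_-(\theta')\bigr)\ge1 .
\]
This is impossible for two unit vectors at distance $\delta$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The $c_k$ are independent, centered and nondegenerate Gaussians. With probability
$1-2^{-(m-1)}$, they are nonzero and not all of one sign. Fix such a
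$\bar\theta_0$. By Theorems~\ref{thm:threshold} and~\ref{thm:linear}, it suffices
to show that, for all small $\sigma$, every trajectory from $\sigma\bar\theta_0$
reaches $\tg>\gamma_0$.

Otherwise there are $\sigma_p\downarrow0$ and trajectories $\theta_p$ from
$\sigma_p\bar\theta_0$ that never do. By Lemma~\ref{lem:cluster}, along a
subsequence $\theta_p(T_p)$ converges to a non-branching clustered point with
$\ip{u_\pm}{w^*}>0$. The unique trajectory $\theta^\circ$ from this point is the
one in Lemma~\ref{lem:two}, so $\tg(\theta^\circ(t))>\gamma_0$ for some $t$. By
Item~2 of Fact~\ref{fact}, $\theta_p(T_p+t)\to\theta^\circ(t)$ along a further
subsequence. Since $\tg$ is continuous away from the origin,
$\tg(\theta_p(T_p+t))>\gamma_0$ for some $p$, a contradiction.
\end{proof}

\end{document}
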